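# THE PRICE OF BEING CONSERVATIVE EVERYWHERE WITH RANDOM PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The expected squared error of a predictor fitted to a random prior equals the Bayesian posterior variance plus a non-negative excess. We ask how much excess one trained model needs in order to be conservative at all test inputs at once. For every Gaussian process prior and training set, the answer depends on the total number of outputs $m$ and on the expected largest posterior z-score $w$ over the test set. When $w^2/m$ is large, the threshold is an excess of $(1+o(1))w^2/m$ times the posterior variance. Every predictor with a smaller relative excess $\kappa$ understates the variance somewhere by a factor of at least $\exp((1-o(1))w^2/m-\kappa)$. Both constants are sharp. The proof is a converse to the union bound for vector-valued Gaussian processes, and it needs neither convexity nor positive correlations. For wide ReLU priors on binary images with $K\gg m$ pixels, repainting about $\sqrt{mK}$ pixels of a novel image defeats every bounded predictor.

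## 1 INTRODUCTION

Uncertainty estimates are often passed to an optimizer. A planner looks for a rewarding action that appears safe, and an attacker looks for an unusual image that appears familiar. Such a search is drawn to the inputs where the estimate is too small, however rare they are.

Random priors (Osband et al., 2018; Burda et al., 2019) measure uncertainty by the error of a predictor trained to imitate a fixed random network. Ciosek et al. (2020) proved that, for a Gaussian process (GP) prior, this error is conservative in expectation *whatever the predictor is*. A predictor that differs from the posterior mean only adds an excess to the Bayesian variance. Their guarantees concern one test input at a time.

It is natural to read the excess as a safety margin, and to ask how much safety it buys. Can an imperfect predictor be conservative at all inputs simultaneously, and how imperfect must it be? Two features make this question difficult. The predictor is arbitrary, so its deviation from the posterior mean may point in a different direction at each input. Posterior correlations also take both signs, which rules out the known sharp comparison inequalities.

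**Contributions** Proposition 1 shows that any degree of overconfidence with probability at least $e^{-(1-\eta)w^2/2}$ at each input occurs at some input. The constant $1/2$ is optimal. Corollary 1 turns this into an exponential trade-off between excess and overconfidence, and Proposition 2 treats scores other than the squared error. Proposition 3 determines, up to a factor $1+o(1)$, which profiles of large excess can be conservative everywhere. Proposition 4 applies the theory to ReLU priors.

## 2 PRELIMINARIES

There are $B$ prior networks with $M$ outputs each. We stack them into one function $f$ with $m=MB$ coordinates. As in the wide-network limit, these coordinates are independent copies of a GP. Its kernel is arbitrary and may include observation noise.

The training inputs $X=\{x_1,\dots,x_N\}$ are fixed. A *predictor* is any $\mathbb R^m$-valued function $h$ computed from $X$, $f(X)$ and independent randomness. It need not be continuous. The uncertainty estimate is

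$$\hat\sigma^2_\mu(x)=\tfrac1m\|f(x)-h(x)\|^2 .$$

We write $\mu(x)\in\mathbb R^m$ for the posterior mean and $\sigma_X^2(x)$ for the posterior variance of one coordinate. Except in Section 4.3, probabilities are conditional on training, so $h$ and $\mu$ are fixed functions.

We denote the standard Gaussian measure on $\mathbb R^m$ by $\gamma$, the normal distribution function by $\Phi$, and closed Euclidean balls by $\mathcal B(b,R)$. We write $z^\pm=\max(\pm z,0)$.

## 3 CONSERVATISM ON A WHOLE TEST SET

Let $T$ be a finite set of test inputs with $\sigma_X>0$, for instance all unseen images of a given format. The worst-case ratio is

$$r_T=\min_{x\in T}\hat\sigma^2_\mu(x)/\sigma_X^2(x).$$

The model is *conservative everywhere* if $r_T\ge1$.

**Excess** Put $Z_x=(f(x)-\mu(x))/\sigma_X(x)$ and $b_x=(h(x)-\mu(x))/\sigma_X(x)$. The process $Z$ is independent of training, each $Z_x$ has law $\gamma$, and

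$$\frac{\hat\sigma^2_\mu(x)}{\sigma_X^2(x)}=\frac{\|Z_x-b_x\|^2}{m}. \tag{1}$$

The mean of (1) is $1+\kappa(x)$, where $\kappa(x)=\|b_x\|^2/m$. We call $\kappa(x)$ the *excess*. It is the second term in Proposition 1 of Ciosek et al. (2020), taken before averaging over training and divided by the posterior variance.

**Width** Let $\xi_x$ be one coordinate of $Z_x$, that is, a posterior z-score. For $T'\subseteq T$, define the Gaussian width

$$w(T')=\mathrm E\max_{x\in T'}\xi_x,\qquad w=w(T),\qquad w(\emptyset)=0 .$$

It does not depend on the predictor. We always have $w^2\le2\log|T|$, but $w$ can be far smaller when test inputs are correlated.

**Intuition** By (1), the model is overconfident at $x$ when $Z_x$ lands in a small ball around $b_x$. Choosing a predictor amounts to placing one ball per input so that the process misses all of them. We show that, wherever the balls are placed, the process hits them at least as well as about $e^{w^2/2}$ independent trials would.

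## 4 THEORETICAL RESULTS

*With high probability* (w.h.p.) means with probability at least $1-e^{-cw^2}$ whenever $w\ge w_0$. The constants $c,w_0>0$ depend only on the accuracy parameter $\eta\in(0,1)$. They do not depend on $m$, $|T|$, the kernel, the data, the predictor, or the levels $r$ and $\kappa$ below. Proofs are in Appendix B.

### 4.1 Uncertainties with Small Excess are Overconfident Somewhere

**Proposition 1** (Converse to the Union Bound)**.** *Let $r>0$. Suppose that for every $x\in T$,*

$$\Pr\big(\hat\sigma^2_\mu(x)\le r\,\sigma_X^2(x)\big)\ge e^{-(1-\eta)w^2/2}. \tag{2}$$

*Then $r_T\le r$ with high probability.*

The exponent cannot be improved. If the z-scores are uncorrelated, then $w^2=(2+o(1))\log|T|$. By the union bound, events of probability $e^{-(1+\eta)w^2/2}$ then occur nowhere, with probability tending to one.

**Corollary 1** (Exponential Overconfidence)**.** *Suppose that $\kappa(x)\le\kappa\le(1-\eta)w^2/m$ for all $x\in T$. Then, with high probability,*

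$$r_T\le\exp\big(\kappa-(1-\eta)\,w^2/m\big). \tag{3}$$

This is also sharp. Take uncorrelated z-scores and constant excess $\kappa$ in the stated range. The union bound and inequality (7) below give $\log r_T\ge\kappa-(1+o(1))w^2/m$ as $w^2/m\to\infty$.

**Other Scores** A similar statement holds for targets of any shape.

**Proposition 2** (Arbitrary Targets)**.** *Let $A_x\subseteq\mathbb R^m$, $x\in T$, be Borel sets with $\gamma(A_x)\ge e^{-(1-\eta)w^2/2}$. With high probability, $\operatorname{dist}(Z_x,A_x)\le\eta w$ for some $x\in T$.*

In particular, consider any 1-Lipschitz score of the residual $Z_x-b_x$. If it falls below a level $s$ with probability at least $e^{-(1-\eta)w^2/2}$ at each input, then it falls below $s+\eta w$ somewhere.

### 4.2 The Required Excess is Determined by the Width

A predictor may have a large excess at some inputs and a small one at others. Let $T_\kappa=\{x\in T:\kappa(x)\le\kappa\}$. The widths of these sets decide whether the profile $\kappa(\cdot)$ can be safe.

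**Proposition 3** (Threshold for the Excess)**.** *For all $\eta,\delta\in(0,1)$ there is $\kappa_0=\kappa_0(\eta,\delta)$ such that the following holds for every prior, training set, test set and $m$.*

1. *If $w(T_\kappa)^2\ge(1+\eta)\kappa m$ for some $\kappa\ge\kappa_0$, then every predictor with this profile has $r_T\le e^{-\eta\kappa/2}$ with probability at least $1-\delta$.*
2. *If $\min_x\kappa(x)\ge\kappa_0$ and $w(T_\kappa)^2\le(1-\eta)\kappa m$ for all $\kappa\ge\kappa_0$, then some predictor with this profile has $r_T\ge1$ with probability at least $1-\delta$.*

For constant profiles, the threshold is therefore $(1+o(1))w^2/m$ as $w^2/m\to\infty$. This holds for each individual prior and dataset. The predictor in part 2 adds $\sigma_X(x)\sqrt{\kappa(x)}$ to every coordinate of the posterior mean. It uses the exact posterior, and its role is to show that part 1 cannot be improved.

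### 4.3 Wide ReLU Priors are Overconfident Near Every Novel Image

Let the inputs be binary images $x\in\{\pm1\}^K$. Let the prior be the GP limit of a bias-free, fully connected ReLU network with at least two hidden layers, normalized to unit variance and without observation noise. In this subsection, probabilities include the randomness of training.

Suppose that $x_0$ differs from each training image in at least $\Delta K$ pixels, and put $n=1+\lceil\Delta^{-1}\log4N\rceil$. Fix any patch of $d$ pixels. Let $T$ consist of the $2^d$ images that agree with $x_0$ outside the patch.

**Proposition 4** (Repainting a Patch)**.** *There are absolute constants $c,d_0>0$, and $a>0$ depending only on the depth, with the following property. Let $\delta\in(0,1)$. Take any predictor for which $\mathrm E\,\hat\sigma_\mu^2(x)$ averages at most $V$ over $T$. If*

$$\max\Big(d_0,\sqrt{mKVn^{3/2}/(a\delta)}\Big)\le d\le K/(2n),$$

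*then $\sigma_X^2\ge an^{-5/2}$ on $T$ and, with probability at least $1-\delta-2e^{-cd}$,*

$$e^{-3d/m}\le r_T\le e^{-d/(3m)} .$$

A predictor with outputs in $[-U,U]$, as assumed in Lemma 2 of Ciosek et al. (2020), satisfies the hypothesis with $V=(1+U)^2$. For fixed $U,\Delta,\delta$ and depth, a patch of order $\sqrt{mK}\log^{3/4}N$ pixels is then enough. The permitted range of $d$ is non-empty when $m$ is below a small multiple of $K/\log^{7/2}N$.

## 5 PRACTICAL CONSEQUENCES OF THE THEORY

**Choosing the Number of Outputs** A single bootstrap may be adequate for inputs drawn from a fixed distribution. When inputs are chosen by exhaustive search, the relevant quantity is $w^2/(MB)$. A model whose expected uncertainty is within a constant factor of the Bayesian one needs $MB=\Omega(w^2)$ to be conservative everywhere. No choice of predictor architecture or training method avoids this.

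**Rescaling and the Variance Bonus** Ciosek et al. (2020) add $\beta$ times the standard deviation of the errors across bootstraps. The standard deviation of $B$ non-negative numbers is at most $\sqrt{B-1}$ times their mean, so the corrected estimate is at most $(1+\beta\sqrt{B-1})\hat\sigma^2_\mu$. By (3), repairing a predictor of small excess in this way, or by any rescaling, takes a factor exponential in $w^2/m$. Biasing the predictor takes a factor linear in $w^2/m$.

## 6 PRIOR WORK

**Random Priors** Ciosek et al. (2020) allow arbitrary predictors and bound the failure probability at one input. Zanger et al. (2026) derive the chi-squared law of the error at a given input for predictors trained in the tangent kernel regime. Simultaneous guarantees are known for particular linear constructions with sufficiently many outputs (Ash et al., 2022; Yu et al., 2026). These are sufficient conditions. We know of no earlier necessary condition that covers all predictors, and of no earlier study of the trade-off with the excess.

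**Random Projections** For $h=\mu$, Gordon's (1988) theorem gives $\sqrt{m\,r_T}\ge\sqrt{m-1}-w-u$ with probability at least $1-e^{-u^2/2}$. Its sharp converses (Stojnic, 2013; Amelunxen et al., 2014; Thrampoulidis et al., 2015) rely on convexity or duality. Neither is available for an arbitrary test set with an arbitrary centre $b_x$ at each input.

**Gaussian Noise Stability** The closest result is due to Neeman (2014), extending Borell (1985) and Isaksson & Mossel (2012). When all correlations are non-negative, parallel half-spaces maximize the probability that every $Z_x$ lies in a prescribed set of given measure. Applied to complements, this implies Propositions 1 and 2 in that special case, with no enlargement of the targets.

Neeman's inequality is false for correlations of both signs, as $Z_2=-Z_1$ shows. Such correlations are typical of posteriors. For a differentiable prior, z-scores just on either side of a noiseless training point have correlation near $-1$. Our results show that the sharp exponent survives with no condition on the signs.

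**Sources of the Proof** Following $\Phi^{-1}$ of a conditional probability is the method of Neeman (2014) and Eldan (2015), and its gradient bound comes from Bakry & Ledoux (1996). Talagrand (2003) used a small perturbation to remove negative overlaps from a spin glass interpolation. We borrow this idea in the form given by Panchenko (2007). Lemma 3 uses the exponential shifts of Miller et al. (2013).

## 7 CONCLUSIONS

We determined how much excess makes random priors conservative at all inputs, and how overconfident a predictor with less excess must be.

The results have limits. They assume a GP prior, and the constants $c,w_0$ are not explicit, so we make no numerical claim about a particular network. Proposition 1 holds for all $m$, but the matching threshold in Proposition 3 is for large excess. We prove that overconfident inputs exist without giving an efficient way to find them. We also do not know whether the distance $\eta w$ in Proposition 2 can be reduced to zero for general sets, as it can for balls.

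# APPENDICES

## APPENDIX A  BACKGROUND ON GAUSSIAN PROCESSES

Choose unit vectors $t_x$ in a Euclidean space with $\langle t_x,t_{x'}\rangle=\rho_{xx'}:=\mathrm E\,\xi_x\xi_{x'}$. We use three known facts. The first two are standard (see Ledoux & Talagrand, 1991).

**(G1) Concentration.** For non-empty $T'\subseteq T$, the variable $\max_{T'}\xi$ has variance at most one. It is at least $w(T')+u$ with probability at most $e^{-u^2/2}$, for every $u\ge0$.

**(G2) Sudakov minoration.** For an absolute constant $C_0\ge1$, the set $\{t_x\}$ contains a $\delta$-net $\mathcal N$ with $\log|\mathcal N|\le C_0w^2/\delta^2$.

**(G3) Positivity principle** (Panchenko, 2007, Theorem 1). For every $\varepsilon>0$ there is $s<\infty$ such that the unit sphere of any Euclidean space carries a random function $\omega$ with two properties. Each $\omega(t)$ is a mixture of centred Gaussians of variance at most $s^2$. For every probability measure $\nu$ on the sphere, the tilted probability measure $\nu_\omega\propto e^\omega\nu$ satisfies

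$$\mathrm E\,\nu_\omega^{\otimes2}\{\langle t,t'\rangle\le-\varepsilon\}\le\varepsilon .$$

Appendices B.1 and B.2 use only that the coordinates of $Z$ are independent copies of a centred unit-variance Gaussian process, and that the $b_x$ are deterministic.

## APPENDIX B  PROOFS

### B.1 Proofs Relating to Arbitrary Targets

We reveal $Z$ gradually and give each input a score $y_x$ that measures its remaining chance of hitting its target. A smoothed version of $\mathrm E\max_x(y_x+\xi_x)^+$ is then almost a submartingale. Only negatively correlated pairs can push it down, and the smoothing is chosen so that they carry little weight. Subscripts on $\Psi$, $F$ and $S$ denote partial derivatives.

**Lemma 1.** *Let $\varepsilon\in(0,1)$ and $w\ge w_0(\varepsilon)$. There is a $C^2$ function $\Psi:\mathbb R^T\to\mathbb R$ such that, with*

$$D_x=\sum_{x'}\rho_{xx'}\Psi_{xx'},\qquad \ell_x=\sum_{x'}\rho_{xx'}^-\,|\Psi_{xx'}|,$$

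*the following hold at every $y$.*

- *(a) $|\Psi(y)-\mathrm E\max_x(y_x+\xi_x)^+|\le\varepsilon w$.*
- *(b) $\Psi_x\ge0$, $\sum_x\Psi_x\le1$, and $\Psi_{xx'}\le0$ for $x\ne x'$.*
- *(c) $D_x\ge-y_x\Psi_x$ and $D_x\ge\sum_{x'}(1-\rho_{xx'})|\Psi_{xx'}|$.*
- *(d) $\sum_x\ell_x\le\varepsilon w$.*

*Proof.* Put $\delta=\varepsilon/7$ and take $\mathcal N$ from (G2). Partition $T$ into cells $T^c$, $c\in\mathcal N$, by assigning each $x$ to a nearest net point. Take $\omega,s$ from (G3) with parameter $\delta^4/C_0$, with $\omega$ independent of $\xi$. Let $\beta_1=C_0w/\delta^3$ and $\beta_2=\max(\beta_1,2,\log|T|)$. Define

$$S^c(z)=\frac1{\beta_2}\log\sum_{x\in T^c}e^{\beta_2z_x},\qquad S(z)=\frac1{\beta_1}\log\sum_{c\in\mathcal N}e^{\omega(c)+\beta_1S^c(z)} .$$

Let $\chi$ vanish on $(-\infty,0]$, with $\chi'(z)=\sin^2(\beta_2z)$ on $[0,\pi/(2\beta_2)]$ and $\chi'=1$ afterwards. Then $\chi$ is $C^2$, $z^+-1\le\chi(z)\le z^+$, and $\chi''\ge\beta_2\chi'(1-\chi')$. Set

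$$F(z)=S\big((\chi(z_x))_{x\in T}\big),\qquad\Psi(y)=\mathrm E_{\xi,\omega}F(y+\xi).$$

The first two derivatives of $F$ are bounded uniformly in $\omega$, so we may differentiate under the expectation.

(a) Keeping one term of the sum gives the lower bound below, and Jensen's inequality gives the upper bound:

$$\max z\le\mathrm E_\omega S(z)\le\max z+1+(\log|\mathcal N|+s^2/2)/\beta_1 .$$

Since $\log|\mathcal N|/\beta_1\le\delta w$ and $s$ depends only on $\varepsilon$, (a) holds for large $w$.

(b) Let $P_c\propto e^{\omega(c)+\beta_1S^c}$ be the probability weights of the cells, and $q_x\propto e^{\beta_2z_x}$ the probability weights within a cell. For $x\in T^c$ we have $S_x=P_cq_x$ and

$$S_{xx'}=\beta_2S_x\mathbf 1_{x=x'}-\beta_1S_xS_{x'}-(\beta_2-\beta_1)P_cq_xq_{x'}\mathbf 1_{x'\in T^c}. \tag{4}$$

Thus the off-diagonal entries are non-positive, the rows sum to zero, and $S_{xx}\le\beta_2S_x$. Write $\chi'_x=\chi'(z_x)$. Then $F_x=S_x\chi'_x$, and $F_{xx'}=S_{xx'}\chi'_x\chi'_{x'}$ for $x\ne x'$. This gives (b).

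(c) Gaussian integration by parts gives $D_x=\mathrm E[\xi_xF_x(y+\xi)]$. The factor $F_x$ is non-negative and vanishes unless $\xi_x\ge-y_x$, which proves the first inequality. For the second,

$$\sum_{x'}F_{xx'}\ge S_x\chi''_x-S_{xx}\chi'_x(1-\chi'_x)\ge0,$$

and $D_x=\sum_{x'}\Psi_{xx'}+\sum_{x'}(1-\rho_{xx'})|\Psi_{xx'}|$.

(d) If $\rho_{xx'}<-3\delta$, the corresponding net points have inner product below $-\delta$. In particular, the cells differ. By (4), such pairs contribute at most $\beta_1\mathrm E\,P^{\otimes2}\{\langle c,c'\rangle\le-\delta\}$. Given $\xi$, the measure $P$ is the $\omega$-tilt of a fixed measure. So (G3) bounds this contribution by $\beta_1\delta^4/C_0=\delta w$.

The remaining pairs have $\rho^-_{xx'}\le3\delta(1-\rho_{xx'})$. By (c) and (G1), they contribute at most

$$3\delta\sum_xD_x=3\delta\,\mathrm E\sum_x\xi_xF_x\le3\delta\,\mathrm E(\max\xi)^+\le3\delta(w+1)\le6\delta w.\qquad\square$$

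From now on, $W_x$ are standard Brownian motions in $\mathbb R^m$ with cross-variations $\rho_{xx'}I_m\,du$.

**Lemma 2.** *Fix $\eta,\theta\in(0,1)$ and $L>0$. Let $dy_x=\alpha_x\,du+\langle v_x,dW_x\rangle$ be Itô processes on $[0,u_1]$ with deterministic initial values $y_x(0)\ge-(1-\eta)w$. Let $\Lambda(u)\ge0$ be deterministic with $\int_0^{u_1}\Lambda\le L$. Suppose that almost surely, for each $x$ and almost every $u$, one of the following holds.*

- *(I) $\|v_x\|^2\le\Lambda(u)$ and $\alpha_x\ge\frac12y_x\|v_x\|^2$.*
- *(II) $\min_{x'}\rho_{xx'}\ge-1+2\theta$, $y_x\le-\eta w$ and $\alpha_x\ge\frac\theta4y_x\|v_x\|^2$.*

*Then $\max_xy_x(u_1)>-w$ w.h.p., with constants depending only on $\eta,\theta,L$.*

*Proof.* Take $\Psi$ from Lemma 1 with $\varepsilon=\min(\theta\eta/2,\ \eta/(6+3L))$. Put $\lambda=\varepsilon w$ and $Y(u)=\Psi(y(u))$. Using $2|\langle v_x,v_{x'}\rangle|\le\|v_x\|^2+\|v_{x'}\|^2$, the identity $|\rho|=\rho+2\rho^-$ and (b), we get

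$$\sum_{x,x'}\rho_{xx'}\Psi_{xx'}\langle v_x,v_{x'}\rangle\ge\sum_x(D_x-2\ell_x)\|v_x\|^2 .$$

By (b), the quadratic variation of $Y$ grows at rate at most $(\sum_x\Psi_x\|v_x\|)^2\le\sum_x\Psi_x\|v_x\|^2$. Hence the drift of $Y$, minus $\lambda/2$ times this rate, is at least $\sum_x\Gamma_x$, where

$$\Gamma_x=\Psi_x\alpha_x+\tfrac12(D_x-2\ell_x-\lambda\Psi_x)\|v_x\|^2 .$$

In case (I), the first inequality of (c) gives $\Gamma_x\ge-(\ell_x+\lambda\Psi_x/2)\Lambda$.

In case (II), we have $2\rho_{xx'}^-\le(1-\theta)(1-\rho_{xx'})$ for all $x'$. The two inequalities of (c) give $D_x-2\ell_x\ge\theta D_x\ge\theta|y_x|\Psi_x$. Therefore $\Gamma_x\ge\Psi_x\|v_x\|^2(\theta|y_x|/4-\lambda/2)\ge0$.

Summing and using (d), we obtain $\sum_x\Gamma_x\ge-\frac32\varepsilon w\Lambda$. By Itô's formula, $\exp(-\lambda Y(u)-\frac32\lambda\varepsilon w\int_0^u\Lambda)$ is a non-negative local supermartingale, and hence a supermartingale.

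By (a), $Y(0)\ge(\eta-\varepsilon)w$. If all $y_x(u_1)\le-w$, then (a) and (G1) give $Y(u_1)\le1+\varepsilon w\le2\varepsilon w$. By Markov's inequality, this event has probability at most

$$\exp\big(-\varepsilon w^2(\eta-3\varepsilon-\tfrac32\varepsilon L)\big)\le e^{-\varepsilon\eta w^2/2}.\qquad\square$$

**Proof of Proposition 2.** Realize $Z_x=W_x(1)$. Put $\phi_x(z)=\Phi(-\operatorname{dist}(z,A_x)/\eta)$ and let $P_s$ be the heat semigroup. Define

$$y_x(u)=\Phi^{-1}\big(P_{1-u}\phi_x(W_x(u))\big).$$

Since $\Phi(y_x)$ is a martingale, Itô's formula gives $\alpha_x=\frac12y_x\|v_x\|^2$. The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave, and $\|\nabla\phi_x\|\le\mathcal I(\phi_x)/\eta$ almost everywhere. By Jensen's inequality, $\|\nabla P_s\phi_x\|\le\mathcal I(P_s\phi_x)/\eta$. Thus $\|v_x\|\le1/\eta$, and (I) holds with $\Lambda=\eta^{-2}$.

Since $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$,

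$$y_x(0)\ge\Phi^{-1}(\gamma(A_x)/2)\ge-\sqrt{1-\eta}\,w\ge-(1-\eta/2)w .$$

By Lemma 2, w.h.p. some $x$ has $y_x(1)=-\operatorname{dist}(Z_x,A_x)/\eta>-w$. $\square$

### B.2 Proofs Relating to Overconfidence

Proposition 2 cannot resolve balls of radius much smaller than $w$. For these we need case (II) of Lemma 2, so we first remove nearly antipodal pairs.

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\theta>0$ such that, if $w\ge w_0(\eta)$, some $T'\subseteq T$ has $w(T')\ge(1-\eta)w$ and $\rho_{xx'}\ge-1+2\theta$ for all $x,x'\in T'$.*

*Proof.* Let $\mathcal N$ be a $\frac12$-net from (G2). Put $A=\eta^2w^2/8$ and $\lambda=2(4C_0w^2+A+1)$. Take independent standard exponential variables $E_c$, $c\in\mathcal N$. At input $x$, give $c$ the score $E_c-\lambda\min_\pm\|t_x\pm c\|$. For each sign, let $T^\pm$ contain those $x$ whose top-scoring $c$ leads by more than $A$ and satisfies $\pm\langle t_x,c\rangle\ge\frac12$.

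Suppose that $x,x'$ lie in the same one of these sets and $\|t_x+t_{x'}\|\le A/(2\lambda)$. Corresponding scores differ by at most $A/2$, so the two inputs have the same winner $c$. Then $|\langle t_x+t_{x'},c\rangle|\ge1$, a contradiction. Thus $\|t_x+t_{x'}\|>A/(2\lambda)\ge\eta^2/(192C_0)$. Since $\rho_{xx'}=\frac12\|t_x+t_{x'}\|^2-1$, this supplies $\theta$.

For every real $z$, $\Pr(E_c>z+A)\ge e^{-A}\Pr(E_c>z)$. Conditioning on the other variables and summing over $c$, the winner at a given $x$ leads by more than $A$ with probability at least $e^{-A}$. Except with probability $e^{-A-1}$, all $E_c\le\lambda/2$. In that case the winner has $\min_\pm\|t_x\pm c\|\le1$, so $|\langle t_x,c\rangle|\ge\frac12$. Hence $\Pr(x\in T^+\cup T^-)\ge\frac12e^{-A}$.

Apply this to the maximizer of an independent $\xi$. By (G1), its value is at least $w-2$ with probability at least $\frac34$. So some realization $T'$ of $T^+$ or $T^-$ has

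$$\Pr(\max\nolimits_{T'}\xi\ge w-2)\ge\tfrac3{16}e^{-A}\ge e^{-A-2}.$$

By (G1), $w(T')\ge w-2-\sqrt{2A+4}\ge(1-\eta)w$ for large $w$. $\square$

**Lemma 4.** *Let $R>0$. Suppose that $\|b_x\|^2+m\log(1+w^2/R^2)\le(1-\eta)w^2$ for all $x$. Then w.h.p. $\|Z_x-b_x\|\le R$ for some $x$.*

*Proof.* Replace $T$ by the subset from Lemma 3 with parameter $\eta/4$, and $w$ by its width. Put $\zeta=\eta/8$, $\tau_0=R^2/w^2$ and $u_1=\log(1+1/\tau_0)$. All correlations are now at least $-1+2\theta$, and

$$\|b_x\|^2+mu_1\le(1-4\zeta)w^2. \tag{5}$$

Let $\tau(u)=(1+\tau_0)e^{-u}$. Since $\int_0^{u_1}\tau=1$, we may realize $Z_x=\int_0^{u_1}\sqrt\tau\,dW_x$. Dropping the index $x$, set

$$z(u)=\tau(u)^{-1/2}\Big(\int_0^u\sqrt\tau\,dW-b\Big),\qquad q=\|z\|^2 .$$

Then $dq=(q+m)\,du+2\langle z,dW\rangle$, with $q(0)\le\|b\|^2$ and $q(u_1)=\|Z-b\|^2/\tau_0$. Define

$$J(u)=\frac{6m+w^2e^{-u}}{\zeta},\qquad H=\zeta^2w^2+(1+\zeta)\big(q+m(u_1-u)\big)+\frac{q^2}{J},\qquad y=-\sqrt H .$$

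Write $p=\partial H/\partial q=1+\zeta+2q/J$. Since $J\ge6m/\zeta$ and $-J'\le J$, the drift of $H$ is

$$pq+\frac{(2m+4)q}{J}-\frac{q^2J'}{J^2}\le q\Big(p+\zeta+\frac qJ\Big)\le(2p-1)q .$$

The map $H\mapsto-\sqrt H$ is convex, so Itô's formula gives

$$\|v\|^2=\frac{p^2q}{H},\qquad\alpha\ge-\frac{(2p-1)q}{2\sqrt H}=\frac{2p-1}{2p^2}\,y\|v\|^2. \tag{6}$$

Note that $y\le-\zeta w$. If $p\ge4/\theta$, then (6) gives case (II) of Lemma 2, with $\zeta$ in place of $\eta$. Otherwise $q\le2J/\theta$. As $2p-1\le p^2$, case (I) then holds with

$$\Lambda(u)=\frac{32J(u)}{\theta^3\zeta^2w^2},\qquad\int_0^{u_1}\Lambda\le\frac{224}{\theta^3\zeta^3},$$

where we used $mu_1\le w^2$. Finally, (5) gives

$$H(0)\le\big(\zeta^2+(1+\zeta)(1-4\zeta)+\zeta\big)w^2\le(1-\zeta)^2w^2.$$

By Lemma 2, w.h.p. some $x$ has $H(u_1)<w^2$. For this $x$, $q(u_1)<w^2$, which means $\|Z_x-b_x\|<R$. $\square$

**Proof of Proposition 1.** Put $R=\sqrt{rm}$. By (1), hypothesis (2) says that $\gamma(\mathcal B(b_x,R))\ge e^{-(1-\eta)w^2/2}$. Enclosing the ball in a half-space shows that $\|b_x\|\le R+w$. Bounding the measure of a ball by its volume times the largest density on it gives

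$$\gamma(\mathcal B(b,R))\le(eR^2/m)^{m/2}\exp\big(-\tfrac12[(\|b\|-R)^+]^2\big). \tag{7}$$

Consequently,

$$[(\|b_x\|-R)^+]^2+m\log\frac m{eR^2}\le(1-\eta)w^2. \tag{8}$$

Let $\varepsilon=\varepsilon(\eta)$ be small.

*Case 1: $R<\varepsilon w$.* With $A=m/w^2$, inequality (8) gives $A\log(A/(e\varepsilon^2))\le1$. So $A\to0$ uniformly as $\varepsilon\to0$. We have $\|b_x\|^2\le[(\|b_x\|-R)^+]^2+2R\|b_x\|$ and $1+w^2/R^2\le2w^2/R^2$. Together with (8), these give

$$\|b_x\|^2+m\log(1+w^2/R^2)\le\big(1-\eta+4\varepsilon+A\log(2e/A)\big)w^2 .$$

Fix $\varepsilon$ so that the right side is at most $(1-\eta/2)w^2$, and apply Lemma 4.

*Case 2: $R\ge\varepsilon w$.* By (8), $m\le\max(w^2,e^2R^2)$. Hence $m+\|b_x\|^2\le C R^2$ with $C=C(\eta)$. We shrink the balls slightly and apply Proposition 2.

Let $\zeta\le\varepsilon$ be small and put $s=1+\zeta w/R\le2$. Then $\gamma(\mathcal B(b_x,R/s))=Q(\mathcal B(b_x,R))$, where $Q$ is Gaussian with mean $-(s-1)b_x$ and covariance $s^2I_m$. Put $k=s^2-1$ and $p=2/\eta$. The Rényi divergence of order $p$ is

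$$\mathcal D_p(\gamma\|Q)=m\,\frac{p\log(1+k)-\log(1+pk)}{2(p-1)}+\frac{p(s-1)^2\|b_x\|^2}{2(1+pk)} .$$

The first numerator vanishes at $k=0$ and has derivative at most $p(p-1)k$. Since $k\le3(s-1)$, it follows that

$$\mathcal D_p\le3p(s-1)^2(m+\|b_x\|^2)\le3pC\zeta^2w^2.$$

By Hölder's inequality, $\log Q(\cdot)\ge\frac p{p-1}\log\gamma(\cdot)-\mathcal D_p$. Also $\frac p{p-1}(1-\eta)\le1-\eta/2$. For small $\zeta=\zeta(\eta)$ we therefore have

$$\gamma(\mathcal B(b_x,R/s))\ge e^{-(1-\eta/4)w^2/2}.$$

Apply Proposition 2 to these balls with parameter $\min(\eta/4,\zeta/2)$. Since $R-R/s\ge\zeta w/2$, w.h.p. some $Z_x$ lies in $\mathcal B(b_x,R)$. $\square$

**Proof of Corollary 1.** Let $r\le1$ be the right side of (3). By symmetry of the centred ball, scaling, and $\Pr(\chi^2_m\le m)\ge\frac12$,

$$\gamma(\mathcal B(b_x,\sqrt{rm}))\ge e^{-\|b_x\|^2/2}\gamma(\mathcal B(0,\sqrt{rm}))\ge\tfrac12e^{-\kappa m/2}r^{m/2}=\tfrac12e^{-(1-\eta)w^2/2}.$$

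For large $w$, Proposition 1 applies with parameter $\eta/2$. $\square$

### B.3 Proofs Relating to the Required Excess

**Proof of Proposition 3.** For part 1, apply Corollary 1 to $T_\kappa$ with parameter $\eta/4$. The exponent in (3) is at most $\kappa-(1-\eta/4)(1+\eta)\kappa\le-\eta\kappa/2$. Since $w(T_\kappa)^2\ge\kappa_0$, the failure probability is at most $\delta$ for large $\kappa_0$.

For part 2, take $b_x=\sqrt{\kappa(x)}\,\mathbf 1$. The process $\xi'_x=\langle Z_x,\mathbf 1\rangle/\sqrt m$ has the law of $\xi$, and $\|Z_x-b_x\|\ge\sqrt{m\kappa(x)}-\xi'_x$. Put $\kappa_j=(1+\eta)^j\kappa_0$. If conservatism fails at an input with $\kappa_j\le\kappa(x)<\kappa_{j+1}$, then

$$\max_{T_{\kappa_{j+1}}}\xi'>\sqrt{m\kappa_j}-\sqrt m .$$

By assumption, $w(T_{\kappa_{j+1}})\le(1-\eta^2/2)\sqrt{m\kappa_j}$. If $\sqrt{\kappa_0}\ge4/\eta^2$, then (G1) bounds the total failure probability by $\sum_{j\ge0}e^{-\eta^4m\kappa_j/32}$. This is at most $\delta$ for large $\kappa_0$. $\square$

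### B.4 Proofs Relating to ReLU Priors

**Proof of Proposition 4.** We isolate a part of the prior that is linear in the patch and invisible to training.

*The kernel.* Put $\rho=\langle x,x'\rangle/K$. The kernel is an iterate of the arc-cosine function (Cho & Saul, 2009)

$$\psi(\rho)=\frac1\pi+\frac\rho2+\frac1\pi\sum_{j\ge1}\frac{\binom{2j}{j}}{4^j(2j-1)^2}\rho^{2j}.$$

With at least two hidden layers, its power series dominates a positive multiple of $\psi^2$ coefficient by coefficient, and hence a positive multiple of $(1+\rho)\psi$. So all its coefficients of degree at most $n$ are at least $c_n=a_0n^{-5/2}$, where $a_0$ depends only on the depth. Set $a=a_0/(32\pi)$.

Subtracting $c_n((1+\rho)/2)^n$ leaves non-negative coefficients, and thus a valid kernel. We can therefore write $f$ as the sum of an independent GP and

$$\sqrt{c_n/K^n}\sum_{S\in[K]^n}G_{S,x_S},$$

where $x_S$ lists the pixels of $x$ at the positions in $S$, and the $G_{S,\cdot}$ are independent with law $\gamma$.

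*Unobserved variables.* Call a tuple of positions *separating* if it avoids the patch and distinguishes $x_0$ from every training image. For $l\in\{n-1,n\}$, the fraction of separating $l$-tuples is at least $(1-d/K)^l-N(1-\Delta)^l\ge\frac14$. If $S$ is a separating $n$-tuple and $x\in T$, then $G_{S,x_S}$ does not appear in $f(X)$. Hence $\sigma_X^2(x)\ge c_n/4\ge an^{-5/2}$.

Now insert a patch position $j$ anywhere into a separating $(n-1)$-tuple. This produces at least $nK^{n-1}/4$ tuples $S$, and the same number for each $j$. As $x$ ranges over $T$, the term $G_{S,x_S}$ takes two values according to $x_j$, and neither appears in $f(X)$. Split each such pair into its half-sum and half-difference, which are independent. On $T$ we obtain

$$f(x)=s\sum_{j\in\text{patch}}x_jg_j+f'(x),\qquad s^2\ge\frac{c_nn}{8K},$$

where the $g_j\sim\gamma$ are independent of each other and of $(f',f(X),h)$. It follows that $\sigma_X^2(x)\ge s^2d$, that $V\ge s^2d$, and that $\mathrm E\|f'-h\|^2$ averages at most $mV$ over $T$. The hypothesis on $d$ gives $d^2\ge4\pi mV/(\delta s^2)$, and in particular $d\ge m$.

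*Upper bound.* Condition on $f'$ and $h$. Put $Z'_x=d^{-1/2}\sum_jx_jg_j$ and $b'_x=(h(x)-f'(x))/(s\sqrt d)$. By Markov's inequality, with probability at least $1-\delta$ there is a set $T'$ containing at least half of $T$ on which

$$\|b'_x\|^2\le\frac{2mV}{\delta s^2d}\le\frac d{2\pi}.$$

One coordinate of $Z'$ has width $\sqrt{2d/\pi}$ on $T$. Its maximizer is uniform on $T$ and independent of the maximum. So its maximum over $T'$ is at least $\sqrt{2d/\pi}-2$ with probability at least $\frac38$. By (G1), its width on $T'$ is at least $\sqrt{2d/\pi}-4$.

Apply Corollary 1 to $Z'$ and $b'$ on $T'$, with $\eta=1/10$ and $\kappa=d/(2\pi m)$. For $d\ge d_0$, except with probability $e^{-cd}$, some $x$ has $\|Z'_x-b'_x\|^2\le me^{-d/(3m)}$. At this input,

$$\hat\sigma^2_\mu(x)=\frac{s^2d}{m}\|Z'_x-b'_x\|^2\le e^{-d/(3m)}\sigma_X^2(x).$$

*Lower bound.* By (1), (7) and the union bound, $\Pr(r_T\le r)\le2^d(er)^{m/2}$. For $r=e^{-3d/m}$ and $m\le d$, this is at most $(2/e)^d$. $\square$
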